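# The Price of the Ambient Dimension for Weight-Decayed Convolutional Residual Networks on Low Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized ConvResNeXts trained with weight decay learn smooth classifiers on a $d$-dimensional manifold in $\mathbb R^D$ at a rate whose exponent is free of $D$. The known guarantee nevertheless requires about $w^3L^3$ samples, where the number of channels $w$ and the block depth $L$ are both of order $D$. We determine how much of this cost is real. For $L$ of order $D$, the worst-case excess risk under optimal tuning is $n^{-2\alpha/(2\alpha+d)}+\min\{1,w^2L^2/n\}$ up to logarithmic factors, where $\alpha$ is the Besov smoothness. Thus $D^6$ can be improved to $D^4$ and no further. The lower bound holds for every number of blocks and every choice of weight decay, already on a circle with a label that depends on one pixel. With sufficiently many channels, this problem requires exponentially many samples in $D$. Fully connected blocks under the same kind of norm constraint learn it with a sample size independent of $D$.

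## 1 Introduction

Convolutional residual networks are routinely trained on inputs with very many coordinates, using more parameters than examples. A common explanation of their success is that the data have low intrinsic dimension and that weight decay keeps most parameters from being used. Oono and Suzuki (2019) and Liu et al. (2021) developed statistical theories for such networks under a bound on their size, the latter for data on a manifold. Zhang and Wang (2022) replaced the size bound by weight decay for parallel feedforward networks.

Zhang et al. (2023) combined these ideas for ConvResNeXts. They allow arbitrarily many building blocks, each with $L$ layers and $w$ channels. For a target of Besov smoothness $\alpha$ on a $d$-dimensional manifold in $\mathbb R^D$, and for deep blocks, their bound on the excess logistic risk is essentially

$$
\tilde O\Big(\big(w^3L^3/n\big)^{\frac{\alpha}{2\alpha+d}}\Big),\qquad w\gtrsim D,\quad L\ge D/(K-1), \tag{1}
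$$

where $K$ is the kernel size. This bound is informative only when $n\gtrsim D^6$.

One might expect the factor $w^3L^3$ to be an artifact of the proof. The minimax risk does not depend on $D$, and Frobenius norm constraints give width-independent bounds for fully connected networks (Golowich et al., 2018). We show that most of the factor belongs to the estimator itself.

### 1.1 Main Results

Write $T=\min\{L,D\}$. In the regime of (1), $T$ is of order $D$.

- **A circle on which weight decay learns nothing.** We construct one distribution on which every global minimizer has essentially no better risk than the constant predictor, as long as $n\log^2n\lesssim w^2T^2$ and $\log n\lesssim T$. This holds simultaneously for all regularization parameters and all numbers of blocks (Theorem 1).

- **A lower bound at larger sample sizes.** Every norm-constrained empirical risk minimizer has worst-case excess risk at least of order $\min\{1,w^2T^2/(n\log^2n)\}$, even if the constraints are chosen from the data (Theorem 2).

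- **A matching upper bound.** With suitable constraints the excess risk is $\tilde O(n^{-2\alpha/(2\alpha+d)}+w^2L^2/n)$, and the condition $w\gtrsim D$ is unnecessary (Theorem 3). This gives the optimal form of (1), up to logarithms, when $L\asymp D$.

- **Convolution is responsible.** With fully connected blocks, the distribution of Theorem 1 is learned at a rate that does not deteriorate with $D$, $L$ or $w$ (Proposition 1). For wide blocks the gap in sample size is exponential in $D$.

### 1.2 Related Works

The closest work is Zhang et al. (2023), whose architecture and estimator we study. That paper also states a lower bound of order $n^{-\alpha/(2\alpha+d)}$. It concerns an error of $L^1$ type, so it does not constrain the excess logistic risk, which is quadratic. The faster exponent in Theorem 3 is the classical one. Fast rates are known for size-constrained networks on manifolds (Chen et al., 2022) and with the logistic loss (Zhang, Shi and Zhou, 2023). Zhou and Shi (2026) give recent approximation results for convolutional networks on manifolds. Our contribution is the sharp dependence of the weight-decayed estimator on $w$, $L$ and $D$, for which we know of no earlier lower bound.

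That convolution changes the bias of an $\ell_2$ penalty is well understood for linear networks (Gunasekar et al., 2018; Jagadeesan et al., 2022). The binomial path count that we exploit appears in the study of effective receptive fields by Luo et al. (2016). Separations in the opposite direction, favoring convolution, are given by Li et al. (2021).

Our constructions store tables in the digits of weights. This technique goes back to Siegelmann and Sontag (1995) and Bartlett et al. (1998). It was developed for memorization by Vardi et al. (2022) and Yang and Yang (2026), and for approximation by Lu et al. (2021) and Siegel (2023). The capacity $w^2L^2$ is known from these works. Lemma 3 is a variant of their constructions that also tracks the product of the layer norms.

**Roadmap.** Section 2 fixes the setting and Section 3 states the results. Section 4 proves the two key lemmas and Theorem 1, and outlines the upper bound. Section 5 discusses the scope of the results. The appendices contain the remaining proofs.

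## 2 Preliminaries

### 2.1 Besov functions on a smooth manifold

Let $\mathcal M\subset[-1,1]^D$ be a compact smooth $d$-dimensional manifold. Fix $r\in(0,1]$ and $C_{\mathcal M}$ charts $(U_i,\phi_i)$ with the following properties.

- $U_i=\mathcal M\cap B(\mathbf c_i,r)$ with $\mathbf c_i\in\mathcal M$.
- $\phi_i:\mathbb R^D\to\mathbb R^d$ is affine and $(1/r)$-Lipschitz, and it maps $U_i$ diffeomorphically onto an open subset of $[0,1]^d$.
- There is a smooth partition of unity $\{\rho_i\}$ with $\rho_i$ supported in $B(\mathbf c_i,r/2)$.

Rescaled tangent projections provide such an atlas, with $r$ and $C_{\mathcal M}$ controlled by $d$, the reach and the volume (Chen et al., 2022). The Besov norm is

$$
\|f\|_{B^\alpha_{p,q}(\mathcal M)}=\sum_i\|(f\rho_i)\circ\phi_i^{-1}\|_{B^\alpha_{p,q}(\mathbb R^d)},
$$

where each function on the right is extended by zero.

Throughout, $c$, $C$ and implied constants are positive and may depend on $d,\alpha,p,q,K,r,C_{\mathcal M}$ and the constant $C_{\rm F}$ below. They never depend on $n,D,w,L,M,N$.

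### 2.2 Architecture of ConvResNeXt

Fix $K\ge2$. A kernel $W$ consists of taps $W[0],\dots,W[K-1]\in\mathbb R^{w\times w}$. As in Zhang et al. (2023), it acts on an array $z\in\mathbb R^{D\times w}$ with rows $z_1,\dots,z_D$ by one-sided convolution:

$$
(W\star z)_i=\sum_{k=0}^{K-1}W[k]\,z_{i+k},\qquad z_i=0\ \text{ for }i>D .
$$

Hence $\|W\star z\|_{\rm F}\le\sqrt K\|W\|_{\rm F}\|z\|_{\rm F}$. With $\sigma$ the ReLU, a *block* is a map $F(z)=W_L\star\sigma(\cdots\sigma(W_1\star z))$. A ConvResNeXt with $N$ residual stages and $M$ blocks per stage computes

$$
z^0_i=(x_i,1,0,\dots,0),\qquad z^t=z^{t-1}+\sum_{j=1}^MF_{t,j}(z^{t-1}),\qquad f_\theta(\mathbf x)=\langle W_{\rm out},z^N\rangle .
$$

We keep the constant that replaces the biases in its own channel. The readout may be any linear functional. All our constructions read a single entry of the first row, so the results also hold if the readout is restricted to that row.

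For a block, let $B(F)=\sum_\ell\|W_\ell\|_{\rm F}^2$ be its *cost* and let $\pi(F)=\prod_\ell\|W_\ell\|_{\rm F}$. Put

$$
B_{\rm res}(\theta)=\sum_{t,j}B(F_{t,j}),\qquad B_{\rm out}(\theta)=\|W_{\rm out}\|_{\rm F}^2 .
$$

The arithmetic-geometric mean inequality and the homogeneity of $\sigma$ give the following.

**Fact 1.** *We have $\pi(F)\le(B(F)/L)^{L/2}$. If $\pi(F)>0$ and $B\ge0$, the map $(B/L)^{L/2}F/\pi(F)$ is computed by a block of cost $B$ whose layers have equal norms.*

### 2.3 Feedforward subnetworks

A feedforward network is a map $g=A_k\circ\sigma\circ\cdots\circ\sigma\circ A_1$ with affine $A_\ell$. Its *length* is $\sum_\ell\log(e+\|A_\ell\|_{\rm F})$, where the norm includes the bias.

Signed values can be passed through a layer as $\sigma(u)-\sigma(-u)$. We can therefore chain any number of networks, or run a bounded number side by side, while carrying a bounded number of extra variables. This changes the total length and the largest width by at most a constant factor.

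Suppose $g$ has width less than $w$ and length at most $\lambda$. Append a constant coordinate and use only tap $0$. This gives at most $\lambda$ convolutional layers, with product of norms at most $e^\lambda$, that send each row $(au,a)$ with $a>0$ to $ag(u)$. We call this *applying $g$ row by row*.

## 3 Theory

We observe $n$ independent copies $(\mathbf x^{(i)},y^{(i)})$ of $(\mathbf x,y)\in\mathcal M\times\{0,1\}$, where $\mathbb P(y=1\mid\mathbf x)=1/(1+e^{-f^*(\mathbf x)})$. The law of $\mathbf x$ on $\mathcal M$ is arbitrary, as it is in (1).

**Assumption 1.** *$1\le p,q\le\infty$, $\alpha>d/p$, $\|f^*\|_{B^\alpha_{p,q}(\mathcal M)}\le C_{\rm F}$ and $\|f^*\|_\infty\le1$.*

The logistic loss is $\ell(u,y)=\log(2\cosh(u/2))-(y-\frac12)u$. It is $1$-Lipschitz in $u$, and

$$
\log2\le\ell(u,y)+(y-\tfrac12)u\le\log2+u^2/8. \tag{2}
$$

Let $\mathcal L_n$ and $\mathcal L$ be the empirical and population risks, and let $\mathcal E(f)=\mathcal L(f)-\mathcal L(f^*)$. On $[-1,1]$ the second derivative of $\ell$ lies in $[2/11,1/4]$. So for $|f|\le1$, with $\|\cdot\|$ the $L^2$ norm under the law of $\mathbf x$,

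$$
\tfrac1{11}\|f-f^*\|^2\le\mathcal E(f)\le\tfrac18\|f-f^*\|^2. \tag{3}
$$

Call $\theta$ *admissible* if $|f_\theta|\le1$ on $\mathcal M$. Zhang et al. (2023) normalize the range to $[0,1]$; we center it so that either label can be the more likely one. For a fixed architecture, $\mathcal F(B_{\rm res},B_{\rm out})$ denotes the admissible networks obeying the two norm bounds.

**Definition 1.** An admissible $\theta$ is a *constrained minimizer* if it minimizes $\mathcal L_n$ over $\mathcal F(B_{\rm res}(\theta),B_{\rm out}(\theta))$. It is *Pareto optimal* if no admissible network is at least as good in each of $\mathcal L_n,B_{\rm res},B_{\rm out}$ and strictly better in one.

Every empirical risk minimizer over a class $\mathcal F(B_{\rm res},B_{\rm out})$ is a constrained minimizer, however the bounds were selected. It is Pareto optimal if ties are broken by least total squared norm. Every admissible minimizer of the weight decay objective

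$$
\mathcal L_n(f_\theta)+\lambda_1B_{\rm res}(\theta)+\lambda_2B_{\rm out}(\theta),\qquad\lambda_1,\lambda_2>0,
$$

is both Pareto optimal and a constrained minimizer.

### 3.1 Lower bounds

Let $T=\min\{L,D\}\ge C$ and $s=\lfloor T/4\rfloor$. For $d=1$, let $\mathcal M_0$ be the circle

$$
x_1=\frac{1+\sin\varphi}2,\qquad x_{s+2}=\frac{1+\cos\varphi}2,\qquad x_j=0\ \text{ otherwise}.
$$

For $d>1$, place $d-1$ further circles of the same kind in the last $2(d-1)$ coordinates. These tori are congruent for all $D$ and $L$, and we give them the same atlas. For $0<\epsilon\le1/5$ consider the labels

$$
\mathbb P(y=1\mid\mathbf x)=\tfrac12+\epsilon\sin3\varphi. \tag{4}
$$

Since $\sin3\varphi$ is a polynomial in $\sin\varphi$, the target $f^*$ is a smooth function of $x_1$ alone. It satisfies $\|f^*\|_\infty\le5\epsilon$ and $\|f^*\|_{B^\alpha_{p,q}}\le C\epsilon$.

**Theorem 1.** *Let $\mathbf x$ be uniform on $\mathcal M_0$, and let (4) hold with $\epsilon=1/5$. Suppose $w,T\ge C$, $n\ge2$, and*

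$$
n\log^2n\le c\,w^2T^2,\qquad n\le e^{cT}.
$$

*With probability at least $1-1/n$, for all $M,N\ge1$, every Pareto optimal network satisfies*

$$
\mathcal L(f_\theta)\ge\log2-2^{-T/8}\qquad\text{and}\qquad\mathcal E(f_\theta)\ge1/30 .
$$

Here $\log 2$ is the risk of the constant predictor $0$. The next result covers larger samples and arbitrary tie-breaking, using a distribution that depends on $n$, $w$ and $T$.

**Theorem 2.** *Suppose $n,w\ge C$ and $T\ge C\log n$. There is a distribution on $\mathcal M_0\times\{0,1\}$ satisfying Assumption 1 such that, with probability at least $2/3$, for all $M,N\ge1$, every constrained minimizer satisfies*

$$
\mathcal E(f_\theta)\ge c\min\Big\{1,\frac{w^2T^2}{n\log^2n}\Big\}.
$$

### 3.2 Upper bounds

Let $L_0=\lceil D/(K-1)\rceil$.

**Theorem 3.** *Let $\mathcal M$ be as in Section 2.1 and let Assumption 1 hold. There is a constant $C_*$ with the following property. Suppose $n,w\ge C_*$ and $L\ge\max\{2L_0,C_*\log n\}$. Set*

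$$
P=\Big\lceil\big(n/\log^3n\big)^{\frac d{2\alpha+d}}\Big\rceil,\qquad J=\Big\lceil C_*\Big(\log n+\frac{P\log^2n}{w^2L^2}\Big)\Big\rceil .
$$

*If $MN\ge J$, every empirical risk minimizer $\hat f$ over $\mathcal F(L/K,(C_*J)^L)$ satisfies*

$$
\mathbb E\,\mathcal E(\hat f)\le C\Big(\frac{\log^3n}n\Big)^{\frac{2\alpha}{2\alpha+d}}+C\,\frac{w^2L^2\log^2n}n .
$$

For comparison, a *fully connected ResNeXt* has initial state $(\mathbf x,1,0)\in\mathbb R^{D+2}$. Its blocks are bias-free feedforward networks of depth $L$ and hidden width $w$. Its norms and its range constraint are defined as above.

**Proposition 1.** *Take the distribution of Theorem 1, any $L,w\ge3$ and any $M,N\ge1$. For an absolute constant $B_0$, every empirical risk minimizer $\hat f$ over admissible fully connected ResNeXts with $B_{\rm res}\le L$ and $B_{\rm out}\le B_0$ satisfies*

$$
\mathbb E\,\mathcal E(\hat f)\le C\big(w^{-4}+n^{-1/(d+1)}\big).
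$$

These results have the following consequences.

- **The exact power of $D$.** For $w\asymp L\asymp D$, as in (1), a small constant excess risk requires about $D^4$ samples. That many suffice once $L\ge2L_0$. With a constant number of channels the answer is $D^2$.

- **Extra blocks are free, but extra channels are not.** The bounds do not grow with $M$ or $N$. Doubling $w$, however, quadruples the required sample size up to logarithms, and no retuning prevents this.

- **The curse of dimensionality returns for wide blocks.** If $w^2\ge n$ and $L\ge L_0$, Theorem 1 applies to every $2\le n\le e^{cD}$. By Proposition 1, fully connected blocks need no more samples as $D$ grows.

Combining the bounds gives the rate under optimal tuning.

**Corollary 1.** *Let $n,w\ge C$, $D\ge C\log n$, $2L_0\le L\le4D$ and $MN\ge n$. Let $\hat f$ be any empirical risk minimizer over $\mathcal F(B_{\rm res},B_{\rm out})$. With the supremum taken over all distributions on $\mathcal M_0\times\{0,1\}$ satisfying Assumption 1,*

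$$
\inf_{B_{\rm res},B_{\rm out}}\ \sup\ \mathbb E\,\mathcal E(\hat f)=\tilde\Theta\Big(n^{-\frac{2\alpha}{2\alpha+d}}+\min\Big\{1,\frac{w^2L^2}n\Big\}\Big),
$$

*where $\tilde\Theta$ hides only constants and powers of $\log n$.*

## 4 Proof overview

### 4.1 Lower bounds

In a stack of one-sided convolutions, the first pixel reaches the output along a single spatial path. An interior pixel reaches it along exponentially many. We show that any norm budget sufficient for a nonlinear use of $x_1$ is more than sufficient to memorize the labels through $x_{s+2}$.

Let $B_t$ be the total cost of the blocks in stage $t$, and define

$$
a_t=(B_t/L)^{L/2},\qquad\Lambda(\theta)=\|W_{\rm out}\|_{\rm F}\Big(\prod_{t=1}^N(1+a_t)-1\Big).
$$

**Step 1: A network with small $\Lambda$ cannot learn the target.**

**Lemma 1.** *Let $\varphi$ be symmetric and independent of the other angles, with $\mathbb E\sin\varphi\sin3\varphi=0$ and $\mathbb E\sin^23\varphi=1/2$. Under (4), every network satisfies*

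$$
\mathcal L(f_\theta)\ge\log2-\epsilon\Lambda(\theta)/2,\qquad\mathcal E(f_\theta)\ge\epsilon^2-\epsilon\Lambda(\theta)/2 .
$$

*Proof.* Suppose $z$ and $z'$ differ only in row $1$. Then so do $W\star z$ and $W\star z'$, and their difference in that row is $W[0](z_1-z_1')$. It follows that $F(z)$ and $F(z')$ differ only in row $1$, and that

$$
\|F(z)-F(z')\|_{\rm F}\le\pi(F)\|z-z'\|_{\rm F},
$$

with no factor $K^{L/2}$. By Fact 1 and $L\ge2$, we also have $\sum_j\pi(F_{t,j})\le a_t$.

Obtain $\mathbf x'$ from $\mathbf x$ by replacing $\varphi$ with $-\varphi$. Only the first coordinate changes, and $x_1-x_1'=\sin\varphi$. Let $\Delta^t$ be the difference of the two states after stage $t$. Then $\|\Delta^t-\Delta^{t-1}\|_{\rm F}\le a_t\|\Delta^{t-1}\|_{\rm F}$, so

$$
\|\Delta^N-\Delta^0\|_{\rm F}\le\prod_t(1+a_t)-1 .
$$

With $\omega=(W_{\rm out})_{1,1}$, this gives $|f_\theta(\mathbf x)-f_\theta(\mathbf x')-\omega\sin\varphi|\le\Lambda(\theta)$. Therefore

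$$
\mathbb E[f_\theta(\mathbf x)\sin3\varphi]=\tfrac12\mathbb E\big[(f_\theta(\mathbf x)-f_\theta(\mathbf x'))\sin3\varphi\big]\le\Lambda(\theta)/2 .
$$

The first claim now follows from (2). The Bayes risk is the mean binary entropy of (4), which is at most $\log2-2\epsilon^2\,\mathbb E\sin^23\varphi=\log2-\epsilon^2$ by Pinsker's inequality. This gives the second claim. ∎

**Step 2: The budget of any other network suffices to memorize.**

**Lemma 2.** *Let $w,T\ge C$ and $0<\delta\le1/2$. Let $0=u_0,u_1,\dots,u_m\in[0,1]$ be pairwise at distance at least $\delta$, where*

$$
\log(1/\delta)\le cT,\qquad1\le m\le c\,w^2T^2/\log^2(1/\delta).
$$

*For all signs $\xi_1,\dots,\xi_m$ there is $h:\mathbb R\to[-1,1]$, with $h(u_j)=\xi_j$ for $j\ge1$, that has the following property. Whenever $\Lambda(\theta)\ge2^{-T/8}$, some $\theta'$ with the same architecture satisfies*

$$
f_{\theta'}(\mathbf x)=h(x_{s+2})\ \text{ on }\mathcal M_0,\qquad B_{\rm res}(\theta')=B_{\rm res}(\theta),\qquad B_{\rm out}(\theta')\le B_{\rm out}(\theta)/4 .
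$$

The proof uses a lookup table, which is constructed in Appendix D.

**Lemma 3.** *Let $b,R,H\ge1$ be integers. Take at most $R^2H^2$ integer keys $t_j\in[0,2^b)$, any two differing by at least $4$, and values $v_j\in\{0,2^{-b},\dots,1-2^{-b}\}$. There is a feedforward network $g:\mathbb R\to[0,1]$ of width $O(R)$ and length $O(bH)$ such that $g(t)=v_j$ if $|t-t_j|\le1$, and $g(t)=0$ if $t$ is at distance at least $2$ from every key.*

*Proof of Lemma 2.* **The table.** Put $\xi_0=0$. Apply Lemma 3 to the keys $\lfloor5u_j/\delta\rfloor$ and the values $(1+\xi_j)/4$ for $0\le j\le m$. Take $b\asymp\log(1/\delta)$, $R=\lfloor c'w\rfloor$ and $H=\lfloor c'T/b\rfloor$. Choose $c'$ so small that

$$
G(u)=\min\{2,\,4g(5u/\delta)\}
$$

has width less than $w$ and length at most $T/20$. For small enough $c$, the hypotheses give $H\ge1$ and $m+1\le R^2H^2$. Set $h=G-1$. Then $|h|\le1$, $h(0)=0$ and $h(u_j)=\xi_j$.

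**One block with exponential gain.** Let $\mathbf e=(1,1,0,\dots,0)/\sqrt2$. Suppose the input $z$ of the block satisfies

$$
\zeta_i:=\langle\mathbf e,z_i\rangle=A'(1+x_i)\quad\text{for all }i,\qquad\text{where }A'=A/\sqrt2,\ A>0,\ \mathbf x\in\mathcal M_0. \tag{5}
$$

Among $x_2,\dots,x_{2s+4}$, only $x_{s+2}$ can be nonzero, and it is nonnegative. Hence $\sigma(\zeta_i-\zeta_{i+1})=A'x_i$ for $2\le i\le2s+3$. Build a block $F$, not depending on $A$, from the following layers.

1. Compute $(\sigma(\zeta_i-\zeta_{i+1}),\sigma(\zeta_i))$ in row $i$. This kernel has norm $\sqrt3$.
2. Subtract the first channel from the second and shift by one row. This kernel has norm $\sqrt3$. Row $i$ now equals $A'(x_{i+1},1)$ for $1\le i\le2s+2$.
3. Apply $G$ row by row. This leaves one nonnegative channel, equal to $A'G(x_{i+1})$ in those rows.
4. Apply $2s$ layers with scalar taps $(1,1)$, each of norm $\sqrt2$.
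5. Apply scalar identity layers, each of norm $1$, up to layer $L-1$.
6. Apply the taps $(1,-1)$, of norm $\sqrt2$, and write the result to channel $3$.

There is room for these layers because $3+T/20+2s\le L$. The ReLUs in items 4 and 5 act on nonnegative numbers and have no effect. The entry $(1,3)$ of $F(z)$ is therefore

$$
A'\sum_{k=0}^{2s}\binom{2s}k\big(h(x_{k+2})-h(x_{k+3})\big)=A'\Big[\binom{2s}s-\binom{2s}{s-1}\Big]h(x_{s+2}).
$$

The bracket equals $\binom{2s}s/(s+1)$, which is at least $4^s/((s+1)(2s+1))$. Also $0<\pi(F)\le3\sqrt2\,e^{T/20}2^s$. So the entry $(1,3)$ of $F(z)/\pi(F)$ equals $A\Gamma h(x_{s+2})$, where

$$
\Gamma\ge\frac{2^se^{-T/20}}{6(s+1)(2s+1)}\ge4e\cdot2^{T/8}.
$$

The last inequality holds for large $T$ because $\frac14-\frac1{20}\log_2e>\frac18$.

**Reusing an arbitrary budget.** Let $t_0$ be the largest index with $\sum_{t\ge t_0}a_t\ge1$, or let $t_0=1$ if there is none. Put $S=\sum_{t\ge t_0}a_t$ and $A=\prod_{t<t_0}(1+a_t)$. Then

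$$
\prod_t(1+a_t)-1\le2eAS. \tag{6}
$$

Indeed, if $S\ge1$, then $\prod_{t\ge t_0}(1+a_t)\le e(1+a_{t_0})\le2eS$. If $S<1$, then $A=1$ and $e^S-1\le2S$.

In each stage $t<t_0$ of $\theta'$, use the single block $z_i\mapsto a_t\sigma(\langle\mathbf e,z_i\rangle)\mathbf e$. By Fact 1 it has cost $B_t$. It multiplies each $\zeta_i\ge0$ by $1+a_t$ and leaves channel $3$ at zero. Thus the input to stage $t_0$ satisfies (5).

In stage $t_0$, use the single block $aF/\pi(F)$ of cost $\sum_{t\ge t_0}B_t$, where

$$
a=\Big(\sum_{t\ge t_0}B_t/L\Big)^{L/2}\ge S .
$$

Set all other blocks to zero, and read the entry $(1,3)$ with weight $1/(aA\Gamma)$. The output is $h(x_{s+2})$, and $B_{\rm res}$ is unchanged. By (6),

$$
\frac1{aA\Gamma}\le\frac{2e\,\|W_{\rm out}\|_{\rm F}}{\Gamma\,\Lambda(\theta)}\le\frac12\|W_{\rm out}\|_{\rm F}.\qquad∎
$$

**Step 3: Compare the two networks.**

*Proof of Theorem 1.* The coordinate $x_{s+2}$ has the arcsine law, under which an interval of length $2\delta$ has probability at most $\sqrt{2\delta}$. Take $\delta=n^{-6}/2$. With probability at least $1-n^2\sqrt{2\delta}=1-1/n$, the $n$ observed values of $x_{s+2}$ and the point $0$ are $\delta$-separated.

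On this event, apply Lemma 2 with $\xi_i=2y^{(i)}-1$. The function $h(x_{s+2})$ has the least empirical risk among all functions with values in $[-1,1]$. Hence any $\theta$ with $\Lambda(\theta)\ge2^{-T/8}$ is dominated by $\theta'$, whose $B_{\rm out}$ is strictly smaller. Every Pareto optimal network therefore has $\Lambda(\theta)<2^{-T/8}$, and Lemma 1 with $\epsilon=1/5$ gives both claims. ∎

For Theorem 2, we weaken the signal until fitting the noise on $m$ points lowers the empirical risk more than learning the target does. Appendix A gives the details.

### 4.2 Upper bounds

**Step 1: Store many B-splines in one block.** Zhang et al. (2023) spend one block on each B-spline. We place about $w^2L^2/\log^2n$ disjointly supported B-splines in each block and retrieve their coefficients with Lemma 3. Then $J$ blocks represent $P$ terms (Appendix B).

**Step 2: Count the blocks that matter.** Following their argument, we delete the blocks of small norm. Only $O(J)$ blocks remain, each described by $O(w^2L^2\log n)$ bits. The metric entropy is thus $O(P\log^3n+w^2L^2\log^2n)$, and (3) converts this into a fast rate (Appendix C).

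## 5 Discussions

Weight decay makes the number of blocks irrelevant, as Zhang et al. (2023) showed. It does not control the capacity inside a deep convolutional block. The Frobenius norm prices different pixels at exponentially different rates, and the difference pays for essentially the full memorization capacity of a block.

Our lower bounds use the one-sided convolution and the bounded range of their model, and they concern global minimizers. We make no claim about centered or circular convolutions, normalization layers, or the solutions reached by gradient descent. The logarithmic gap in Corollary 1 and the exact rate for $L\gg D$ remain open.

## Appendix A. Proof of the lower bounds

### A.1 Proof of Theorem 2

**The distribution.** For a small constant $c_1$, let

$$
m=\min\{n,\lfloor c_1w^2T^2/\log^2n\rfloor\},\qquad\gamma=\sqrt{m/n}.
$$

The hypotheses give $m\ge128$ when $C$ is large. Let $\varphi$ be uniform on the $2m$ equally spaced angles $\pm\varphi_j$, where $\varphi_j=\pi(j-\frac12)/m$ for $1\le j\le m$. Fix all other angles at zero. The moment conditions of Lemma 1 then hold.

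Use (4) with $\epsilon=c_2\gamma$, where $c_2\le1/1280$ is small enough for Assumption 1. Since $T\ge C\log n$, we have $2^{-T/8}\le\epsilon$.

The coordinate $x_{s+2}$ takes the values $u_j=(1+\cos\varphi_j)/2$. These satisfy

$$
u_j-u_{j+1}=\sin\frac{\pi j}m\sin\frac\pi{2m}\ge\frac2{m^2},\qquad u_m=\sin^2\frac\pi{4m}\ge\frac1{4m^2}.
$$

So Lemma 2 applies with $\delta=1/(4n^2)$.

**A good event.** Let $S_j$ be the sum of $y^{(i)}-\frac12$ over the samples with $x^{(i)}_{s+2}=u_j$, and put $Z=n^{-1}\sum_j|S_j|\le\frac12$. Given $x_{s+2}$, the label is a fair coin, because $\sin3\varphi$ is odd. Hence

$$
\mathbb ES_j^2=\frac n{4m},\qquad\mathbb ES_j^4\le\frac n{16m}+\frac{3n^2}{16m^2}\le\frac{n^2}{4m^2}.
$$

Hölder's inequality gives $\mathbb E|S_j|\ge(\mathbb ES_j^2)^{3/2}(\mathbb ES_j^4)^{-1/2}\ge\frac14\sqrt{n/m}$. Thus $\mathbb EZ\ge\gamma/4$. Replacing one sample changes $Z$ by at most $1/n$, so McDiarmid's inequality gives

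$$
\mathbb P(Z<\gamma/8)\le e^{-m/32}\le e^{-4}.
$$

For each of the $2m$ support points $\mathbf v$, let $U_{\mathbf v}$ be the sum of $y^{(i)}-\frac12$ over the samples at $\mathbf v$. Put $V^2=2mn^{-2}\sum_{\mathbf v}U_{\mathbf v}^2$. Since $\mathbb EU_{\mathbf v}^2\le n/(8m)+(n\epsilon/(2m))^2$, we have $\mathbb EV^2\le\gamma^2/2+\epsilon^2\le\gamma^2$. Markov's inequality gives $\mathbb P(V>2\gamma)\le1/4$.

The event $\{Z\ge\gamma/8,\ V\le2\gamma\}$ therefore has probability at least $2/3$. On this event, let $\theta$ be any constrained minimizer.

**Case 1: $\Lambda(\theta)<2^{-T/8}$.** Lemma 1 gives $\mathcal E(f_\theta)\ge\epsilon^2/2$.

**Case 2: $\Lambda(\theta)\ge2^{-T/8}$.** Apply Lemma 2 with signs satisfying $\xi_jS_j=|S_j|$, and multiply the readout by $2Z\le1$. The resulting network lies in $\mathcal F(B_{\rm res}(\theta),B_{\rm out}(\theta))$. By minimality and (2),

$$
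\mathcal L_n(f_\theta)\le\log2+Z^2/2-2Z^2\le\log2-Z^2 .
$$

On the other hand, (2) and the Cauchy–Schwarz inequality give $\mathcal L_n(f_\theta)\ge\log2-V\|f_\theta\|$. Hence $\|f_\theta\|\ge Z^2/V\ge\gamma/128$. Since $\|f^*\|\le5\epsilon\le\gamma/256$, inequality (3) yields $\mathcal E(f_\theta)\ge\gamma^2/(11\cdot256^2)$.

In both cases $\mathcal E(f_\theta)\ge cm/n$, as claimed. ∎

### A.2 Proof of Corollary 1

For large $n$ we have $J\le n$. The upper bound follows from Theorem 3 and the bound $\mathcal E\le1/2$ in (3). Since $T\ge L/4$, Theorem 2 gives the second term of the lower bound.

The first term is the classical minimax bound. Under the uniform law on $\mathcal M_0$, take of order $\eta^{-d}$ disjoint smooth bumps of width $\eta=n^{-1/(2\alpha+d)}$ and heights $\pm c\eta^\alpha$. Every choice of signs satisfies Assumption 1. Changing one sign gives Kullback–Leibler divergence $O(c^2n\eta^{2\alpha+d})=O(c^2)$ between the laws of the samples. Assouad's lemma (Tsybakov, 2009, Section 2.7) and (3) give the claim. ∎

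## Appendix B. Proof of the approximation theory

Fix an integer $\kappa>\alpha+1$. Let $\psi$ be the cardinal B-spline of degree $\kappa$. It is supported on $[0,\kappa+1]$, is symmetric about the midpoint, and takes values in $[0,1]$. Put $\Psi(\mathbf u)=\prod_{l=1}^d\psi(u_l)$. We use two published results.

**(F1)** (Dũng, 2011; Suzuki, 2019, Lemma 2.) Let $\alpha>d/p$, $P\ge2$, and let $g$ lie in the unit ball of $B^\alpha_{p,q}([0,1]^d)$. Then $g$ is within uniform distance $CP^{-\alpha/d}$ of a linear combination of at most $P$ functions $\Psi(2^k\mathbf u-\mathbf j)$. Here $0\le k\le C\log P$, $\mathbf j\in\mathbb Z^d$, and the coefficients are bounded by $C$.

**(F2)** (Yarotsky, 2017, Propositions 2 and 3; Suzuki, 2019, Lemma 1.) Squares and products on bounded intervals, and $\Psi$ on $\mathbb R^d$, can be uniformly approximated within $\eta$ by networks of bounded width, bounded weights and depth $O(\log(1/\eta))$. These networks have length $O(\log(1/\eta))$.

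**Lemma 4.** *Under the hypotheses of Theorem 3, suppose also that $L\le n$. Then $\mathcal F(L/K,(C_*J)^L)$ contains a function $\tilde f$ with $\|\tilde f-f^*\|_\infty\le C(P^{-\alpha/d}+n^{-1})$.*

*Proof.* Note that $D\le KL\le Kn$.

**Chart selection.** By (F2), there is a network $\mathrm{sq}$ of length $O(\log n)$ that approximates the square on $[-1,1]$ within $r^2/(8D)$. Define

$$
d_i(\mathbf x)=\sum_j\mathrm{sq}(x_j)-2\langle\mathbf c_i,\mathbf x\rangle+\|\mathbf c_i\|_2^2 .
$$

This is within $r^2/8$ of $\|\mathbf x-\mathbf c_i\|_2^2$. Let $\chi_i$ be $3-4d_i/r^2$ clipped to $[0,1]$. On $\mathcal M$, it equals $1$ on the support of $\rho_i$ and $0$ outside $U_i$.

Let $\bar\phi_i$ be $\phi_i$ clipped to $[0,1]^d$, and let $g_i=(f^*\rho_i)\circ\phi_i^{-1}$, extended by zero. Then

$$
f^*=\sum_i\chi_i\cdot(g_i\circ\bar\phi_i)\quad\text{on }\mathcal M .
$$

Replace each $g_i$ by its approximation from (F1), discarding splines that vanish on the cube. The total error is $O(P^{-\alpha/d})$.

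**Batches.** Let $Q=2(\kappa+1)$. Sort the terms by chart $i$, level $k$, sign of the coefficient, and residue $\boldsymbol\varrho\in\{0,\dots,Q-1\}^d$ of $\mathbf j$ modulo $Q$. This gives $O(\log n)$ families.

Take $b=\lceil C\log n\rceil$, $R=\lfloor cw\rfloor$ and $H=\lfloor cL/b\rfloor$. Split each family into batches of at most $R^2H^2$ terms, using as few batches as possible. For large $C_*$ we have $R,H\ge1$, and the number of batches is at most $J$. It is also $O(n)$.

Fix a batch, and write its shifts as $\mathbf j=\boldsymbol\varrho+Q\boldsymbol\nu$. Let $\beta_{\boldsymbol\nu}$ be the coefficients, with $\beta_{\boldsymbol\nu}=0$ for indices outside the batch. Put $\mathbf v=(2^k\mathbf u-\boldsymbol\varrho)/Q$. The spline with index $\boldsymbol\nu$ is supported where $\mathbf v-\boldsymbol\nu\in[0,\frac12]^d$.

Let $\tau(v)=\operatorname{dist}(v,\mathbb Z)$, acting coordinatewise. By the symmetry of $\psi$, the sum of the batch equals

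$$
\beta_{\lfloor\mathbf v\rfloor}\cdot\Psi\Big(Q\big(\tfrac14+\tau(\mathbf v-\tfrac14)\big)\Big). \tag{7}
$$

Wherever the second factor is nonzero, $\lfloor\mathbf v\rfloor=\mathbf v-\tau(\mathbf v)$, and this vector lies in $\{-1,\dots,2^k\}^d$.

On the relevant interval, $\tau$ is computed exactly by an affine map followed by $k+O(1)$ iterates of the tent map and a rescaling. This has length $O(\log n)$. Give the index $\boldsymbol\nu$ the key

$$
4\sum_{l=1}^d(\nu_l+1)(2^k+2)^{l-1}<2^b .
$$

Rescale the coefficients by a signed constant into $[0,1)$, round them down to $b$ bits, and store them using Lemma 3. Evaluate this table at the key formula applied to $\mathbf v-\tau(\mathbf v)$. After undoing the rescaling, the result is bounded everywhere. It equals the rounded coefficient wherever the second factor of (7) is nonzero.

By (F2), the product of $\chi_i$ and (7) can therefore be computed from $(\phi_i(\mathbf x),d_i(\mathbf x))$ with uniform error $O(n^{-2})$. The network has width $O(R)$ and length $O(\log n+bH)$.

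**One block per batch.** First apply $\mathrm{sq}$ row by row, keeping $x_j$ and the constant channel.

Next collect in row $1$ the $d+1$ sums that define $\phi_i$ and $d_i$. Each layer adds the next $K-1$ terms to $d+1$ accumulators and shifts the data channels by $K-1$ rows. This takes $L_0\le L/2$ layers. Each has $O(1)$ channels and norm $O(1)$, because the coefficients of these sums are bounded. The additive constants are $O(D)$ and are included afterwards, at length $O(\log n)$.

Then apply the batch network row by row, carry its output to layer $L$, and write it to channel $3$. For small $c$ and large $C_*$, everything fits in $L$ layers and $w$ channels. The resulting block satisfies $\pi(F)\le C_1^L$, with $C_1$ independent of $C_*$.

**Norms.** The blocks read only channels $1$ and $2$ and write only to channel $3$. Their outputs therefore add, however they are placed among the $MN$ positions.

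Multiply each block by $(C_1^2KJ)^{-L/2}$. By Fact 1, each can then be realized at cost at most $L/(KJ)$, so $B_{\rm res}\le L/K$. Read the entry $(1,3)$ with weight $(C_1^2KJ)^{L/2}$, which is allowed when $C_*\ge C_1^2K$.

Finally, divide the readout by one plus the uniform error. This makes the network admissible and at most doubles the error. ∎

## Appendix C. Proof of the estimation theory

**Lemma 5.** *Let $\mathcal F$ consist of functions $\mathcal M\to[-1,1]$ and have a uniform $\delta$-net of size $\mathcal N$. Every empirical risk minimizer $\hat f$ over $\mathcal F$ satisfies*

$$
\mathbb E\,\mathcal E(\hat f)\le C\Big(\inf_{f\in\mathcal F}\|f-f^*\|_\infty^2+\frac{1+\log\mathcal N}n+\delta\Big).
$$

*Proof.* This is a standard argument. Clip the net to $[-1,1]$. For $g$ in the net, the variable $\ell(g(\mathbf x),y)-\ell(f^*(\mathbf x),y)$ is bounded by $2$ and has mean $\mathcal E(g)$. By (3), its second moment is at most $11\mathcal E(g)$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$, all such $g$ satisfy

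$$
\mathcal E(g)\le2\big(\mathcal L_n(g)-\mathcal L_n(f^*)\big)+C(t+\log\mathcal N)/n .
$$

The same bound holds for $\hat f$ with an extra $3\delta$. Replace $\mathcal L_n(\hat f)$ by $\mathcal L_n(f)$ for a fixed $f\in\mathcal F$, integrate in $t$, and use (3). ∎

**Lemma 6.** *Under the hypotheses of Theorem 3, let $wL\le n$ and let $n$ be sufficiently large. Then $\mathcal F(L/K,(C_*J)^L)$ has a uniform $(1/n)$-net with $\log\mathcal N\le CJw^2L^2\log n$.*

*Proof.* Put $\lambda_F=KB(F)/L$, so that $\sum_F\lambda_F\le1$. By Fact 1, we may assume that every layer of $F$ satisfies $K\|W_\ell\|_{\rm F}^2\le\lambda_F$. Then $F$ is $\lambda_F^{L/2}$-Lipschitz and vanishes at zero. Every composition of consecutive stages is therefore $e$-Lipschitz, and every state has norm at most $e\sqrt{2D}$. These bounds persist when blocks are deleted or weights are rounded toward zero.

Suppose such a modification changes each $F(z)$ by at most $\eta_F\|z\|_{\rm F}$. Replacing one stage at a time shows that the output changes by at most

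$$
e^2\sqrt{2D}\,(C_*J)^{L/2}\sum_F\eta_F. \tag{8}
$$

Delete the blocks with $\lambda_F\le1/J'$, where $J'=e^{20}C_*J$. For these blocks $\sum_F\eta_F\le(J')^{1-L/2}$, so (8) is at most $e^2\sqrt{2D}\,J'e^{-10L}$. This is below $1/(2n)$ for large $n$, since $L\ge\log n$ and $D,J'=O(n)$.

At most $J'$ blocks remain. Empty stages are identities and can be removed, which leaves at most $2^{J'+1}$ arrangements of blocks into stages.

Round all remaining weights toward zero on a grid of mesh $\eta$. Each layer changes by at most $Kw\eta$ in operator norm, so $\eta_F\le LKw\eta$. Rounding the readout adds an error of at most $eD\sqrt{2w}\,\eta$. By (8), some $\eta$ with $\log(1/\eta)=O(L\log n)$ makes the total rounding error at most $1/(2n)$.

There are at most $J'LKw^2+Dw=O(Jw^2L)$ weights, and each takes $\exp(O(L\log n))$ values. ∎

*Proof of Theorem 3.* Since $\mathcal E\le1/2$, the claim is trivial if $wL>n$ or if $n$ is bounded. Otherwise, Lemmas 4, 5 and 6 give

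$$
\mathbb E\,\mathcal E(\hat f)\le C\Big(P^{-2\alpha/d}+\frac{P\log^3n+w^2L^2\log^2n}n\Big).
$$

Substituting the value of $P$ finishes the proof. ∎

*Proof of Proposition 1.* The target is a fixed smooth function of $x_1\in[0,1]$ with values in $[-1,1]$. Its linear interpolant $\tilde f$ on $w-1$ equal intervals has error $O(w^{-2})$.

The nonnegative function $1+\tilde f$ is a linear combination of the $w$ neurons $\sigma(1)$ and $\sigma(x_1-k/(w-1))$, $0\le k\le w-2$. The coefficients have bounded $\ell_1$ norm, because the target has bounded first and second derivatives. Split each coefficient evenly, by square roots, between the first two layers. Pass the nonnegative result through scalar identity layers to the last coordinate of the state.

This block has $\pi(F)=O(1)$. Rescale it to cost $L$, compensate in the readout, and subtract $1$ using the constant coordinate. This represents $\tilde f$ with $B_{\rm res}\le L$ and $B_{\rm out}\le B_0$.

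A fully connected block is $\pi(F)$-Lipschitz, and $B_{\rm res}\le L$ implies $\sum_F\pi(F)\le1$. Every function in the class is therefore $e\sqrt{B_0}$-Lipschitz. Bounded functions with this Lipschitz constant on the fixed torus $\mathcal M_0$ have $\delta$-nets with $\log\mathcal N=O(\delta^{-d})$. Apply Lemma 5 with $\delta=n^{-1/(d+1)}$. ∎

## Appendix D. Supporting lemma

*Proof of Lemma 3.* There are at most $2^b$ keys, so we may assume $R\le2^b$.

**Encoding.** Sort the keys and split them into at most $R^2H$ consecutive groups of at most $H$ keys. Describe each group by the $2bH$ bits $\epsilon_1,\epsilon_2,\dots$ of its key-value pairs, padded with pairs of value zero. Encode these bits as

$$
\beta=\sum_i2\epsilon_i3^{-i}\in[0,1].
$$

Let $\beta_k$ be the code of group $k$, let $\tau_k$ be its first key, and put $\beta_0=0$.

**Finding the group.** Call $t$ *regular* if its distance to the set of keys is not in $(1,2)$. The lemma prescribes values only at regular points. Define

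$$
I(t,\tau)=\sigma(t-\tau+2)-\sigma(t-\tau+1).
$$

If $t$ is regular and $\tau$ is a key, then $I(t,\tau)=\mathbf 1\{t\ge\tau-1\}$. Hence

$$
\beta(t)=\sum_k(\beta_k-\beta_{k-1})\,I(t,\tau_k)
$$

is either zero or the code of a group. When $|t-t_j|\le1$, it is the code of the group containing $t_j$.

Split this sum into at most $H$ consecutive parts of at most $R^2$ terms. Arrange one part in at most $R$ rows of $R$ consecutive terms, with thresholds $\tau_{a,l}$ and increments $\Delta_{a,l}\in[-1,1]$. Pad the last row by repeating its last threshold with increment zero.

Put $I_a=I(t,\tau_{a,1})$, with $I_a=0$ beyond the last row, and let $e_a=I_a-I_{a+1}$. For regular $t$, at most one $e_a$ equals $1$ and the others vanish. The part therefore equals

$$
\sum_aI_{a+1}\sum_l\Delta_{a,l}\;+\;\sum_l\Big(\sum_ae_a\Delta_{a,l}\Big)\,I\Big(t,\sum_ae_a\tau_{a,l}\Big).
$$

Each product $\Delta\cdot I$ in the second sum has $|\Delta|\le1$, and either $I\in\{0,1\}$ or $\Delta=0$. So it equals $\sigma(\Delta+I-1)-\sigma(-\Delta+I-1)$.

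One part is thus computed with bounded depth, width $O(R)$ and weights of size $2^{O(b)}$, which gives length $O(b)$. Adding the parts one after another computes $\beta(t)$ with length $O(bH)$.

**Reading the group.** The first bit of a code $\beta$ is $\epsilon_1=\sigma(3\beta-1)-\sigma(3\beta-2)$, and $3\beta-2\epsilon_1$ is the code of the remaining bits. Store each key with its most significant bit first and each value with its least significant bit first. Starting from zero, a key is then recovered by $b$ updates $\tau\leftarrow2\tau+\epsilon$, and a value by $b$ updates $v\leftarrow(v+\epsilon)/2$.

After reading each pair $(\tau,v)$, add

$$
\sigma\big(v-\sigma(|t-\tau|-1)\big)
$$

to an accumulator. This term equals $v$ if $|t-\tau|\le1$. It equals $0$ if $|t-\tau|\ge2$ or $v=0$. So the accumulator ends with the required value at every regular $t$.

This stage uses $O(bH)$ layers of bounded width and bounded weights. Clipping the output to $[0,1]$ completes the construction. ∎
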